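# The Price of Being Data-Free: Federated Learning of a Linear Classifier Takes Polynomially Many Rounds Despite Unlimited Local Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-free federated distillation replaces a public dataset by noisy class means of locally trained features. We show that this replacement can cost polynomially many communication rounds, even when the classes are linearly separable. We consider two clients, each holding $d^k$ examples of one class in $\{0,1\}^d$. Within a round, a client may take any number of adaptive training steps, each based on a noisy mean over a fresh batch, and may send messages of any length. After the last round the clients may also train arbitrary models on their raw data and ensemble the predictions. We prove that after $d^{\Omega(1/(k\log k))}$ rounds the global error can still be $1/2-o(1)$. In contrast, one round suffices when unlabeled public data is available. The lower bound is unconditional and does not restrict architectures or running time.

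## 1 Introduction

In federated learning (FL), clients train on private data and occasionally exchange what they have learned. Communication rounds are expensive, so since FedAvg (McMahan et al., 2017) most methods have done as much work as possible between them.

This is hardest under label skew. A client that holds one class has a perfect personalized model and no examples of what it must be distinguished from. Distillation methods address this with a shared public dataset. FedHKD (Chen et al., 2023) aims to do without one, and without a generative model. Its clients share *hyper-knowledge*: class means of locally learned representations, protected by Gaussian noise, together with mean soft predictions. This raises a basic question. Can local training and noisy class means do the job of public data in a few rounds?

In this paper we show that in the worst case they cannot. For every sufficiently large polynomial sample size, learning linearly separable classes in dimension $d$ takes one round with public unlabeled data and $d^{\Theta(1)}$ rounds without it. With fewer rounds, the global model is asymptotically no better than a coin flip.

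The proof has two parts. First, we encode any separable problem inside a larger one that is protected by a chain of secret keys. Local training advances only one link of the chain per round, and until the chain is exhausted the transcript reveals almost nothing about the encoded problem. Second, we construct a separable problem on which ensembles of separately trained models fail.

## 2 Related Work

### 2.1 Federated Learning with Knowledge Distillation

FedMD (Li & Wang, 2019) and FedDF (Lin et al., 2020) combine local predictions on shared data, while FedGen (Zhu et al., 2021) trains a generator. FedProto (Tan et al., 2022) and FedHKD exchange class means. Recent one-shot methods build a classifier or synthetic data from class statistics (Turazza et al., 2026; Hoefler et al., 2026).

### 2.2 Lower Bounds on Interaction

Arjevani & Shamir (2015) and Woodworth et al. (2020) prove multi-round lower bounds for heterogeneous convex optimization. These restrict the form of the updates and concern a fixed objective. They do not bound the error of an arbitrary classifier.

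Noisy means are modeled by the statistical queries of Kearns (1998). Kasiviswanathan et al. (2011) used masked parities to show that adaptivity helps in this model. Daniely & Feldman (2019) and Dagan & Feldman (2020) proved that one non-adaptive batch of queries cannot efficiently learn halfspaces, the latter even with a margin. Dagan and Feldman also asked whether a few rounds suffice. In these works every adaptive step counts as a round, so local training is excluded.

### 2.3 Separately Trained Models

Goldberg (2006) formalized classification by comparing scores learned separately for each class. Long et al. (2007) gave a problem on which such generative learning fails although discriminative learning succeeds. Neither work allows communication before training.

In summary, these results do not cover protocols that alternate unrestricted local training with communication. Our proof borrows four ideas:

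- alternation in pointer chasing (Nisan & Wigderson, 1993);
- agreement of parity with a low-degree polynomial on typical inputs (Aspnes et al., 1994), applied to halfspaces by Daniely (2016);
- replacing one example at a time, as in pan-privacy lower bounds (Cheu & Ullman, 2021);
- approximating a protocol's acceptance probability by a polynomial (Razborov, 2003).

## 3 Methodology

### 3.1 Problem Formulation

There are two clients, indexed by their labels $y\in\{+1,-1\}$. An *instance* is a pair $(P_+,P_-)$ of distributions on $\{0,1\}^d$. It is *separable* if some affine function is positive on the support of $P_+$ and negative on the support of $P_-$. Client $y$ holds a dataset $S_y$ of $N$ independent examples from $P_y$. The *global error* is the probability of mislabeling a fresh $x\sim P_y$ with $y$ uniform, taken over all randomness including training.

**Definition 1 (Release).** A client chooses a batch size $B\ge1$, a map $\phi$ from $\{0,1\}^d$ to the unit ball of a Euclidean space of any dimension, and a variance $\sigma^2\ge1/\ln N$. It obtains
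$$\sum_{j=1}^B\phi(x_j)+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I),$$
where $x_1,\dots,x_B$ are its next $B$ unused examples.

This is the Gaussian mechanism, and the noise on the mean may be smaller than $1/B$. The map $\phi$ may be a representation, a soft prediction, or a clipped gradient of any model, including a generator.

**Definition 2 (Weight).** A function $\Psi(S_+,S_-)$ has *weight* at most $\Lambda$ if
$$\Psi=\sum_i c_i\,f_i(S_+)\,g_i(S_-),\qquad \sum_i|c_i|\le\Lambda,\quad |f_i|,|g_i|\le1.$$

Datasets range over a finite set. The functions of weight at most $\Lambda$ therefore form a compact convex set, which is closed under averaging.

**Definition 3 (Data-free protocol).** In each round, each client makes any number of releases. It chooses each one using public randomness, all answers from earlier rounds, and its own answers in the current round. All answers become public at the end of the round. The *transcript* $\tau$ consists of the randomness and the answers. After the last round, a test point $x$ is labeled $+1$ with probability $\Psi_{\tau,x}(S_+,S_-)$. The protocol has weight at most $\Lambda$ if every $\Psi_{\tau,x}$ does.

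Publishing all answers subsumes sending any model trained from them. A classifier that the server computes from the transcript has weight at most $1$. Larger weights allow ensembles of models trained on raw data without noise.

**Lemma 1.** *Let each client train an arbitrary model from $\tau$ and its entire dataset.*

*(a) If the prediction at $x$ is determined by $b$ bits exchanged between the models, possibly interactively, its weight is at most $2^b$.*

*(b) If the models output real scores and the prediction is $\mathbf 1[F_+(x)+F_-(x)>0]$, its weight is at most $Nd+1$.*

Part (b) includes averaged logits, confidence-weighted soft predictions and nearest-prototype rules. All proofs are in Appendix A.

### 3.2 Hiding a Problem from Hyper-Knowledge

Let $N=d^k$ for an integer $k$ with $2\le k\le\ln d/(\ln\ln d)^3$, and let $d$ exceed a large absolute constant. Set
$$K=\Big\lceil\frac{5k\ln d}{\ln k}\Big\rceil,\qquad m=\Big\lfloor\frac{\ln d}{200\ln k}\Big\rfloor,\qquad a=\frac{10^{-6}}{k\ln k},\qquad r=\lfloor d^a\rfloor .$$
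We encode *inner examples* $u\in\{0,1\}^{d_0}$, where $d_0\le d^a$.

**Blocks and Keys.** A *block* is an array $z\in\{0,1\}^{K\times k}$. A *key* $\theta\in[k]^K$ selects one bit in each row. Put
$$s_\theta(z)=\sum_{j=1}^K z_{j,\theta_j},\qquad \chi_\theta(z)=(-1)^{s_\theta(z)} .$$
To *plant* a bit $b$ is to draw $z$ uniformly subject to $s_\theta(z)\equiv b\pmod 2$. The resulting density with respect to the uniform distribution is $1+(-1)^b\chi_\theta$.

Let $I$ be the set of integers within distance $m$ of $K/2$. A block is *typical* if $s_\theta(z)\in I$. Define
$$A(s)=\prod_{j\in I}(s-j)^2,\qquad E(s)=\prod_{j\in I,\ j\text{ even}}(s-j)^2,$$
and let $\pi$ be the polynomial of least degree that equals $s\bmod2$ on $I$. All three have degree at most $6m$.

**Levels.** An encoded example has levels $0,\dots,r+1$. Level $0$ is a single bit, levels $1,\dots,r$ have one block each, and level $r+1$ has $d_0$ blocks. Each block position has its own independent uniform key, used for all examples of both clients. We write $\Theta$ for the collection of keys.

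Each level has a nonnegative integer *flag*:

- $G_0$ is the bit at level $0$;
- for $1\le i\le r$, $G_i=E(s)$, where $s$ is the selected sum of the block at level $i$;
- $G_{r+1}=\sum_{j=1}^{d_0}A(s_j)$, where $s_j$ is the selected sum of the $j$th block at level $r+1$.

Client $y$ *owns* level $i$ if $(-1)^i=y$.

> **Algorithm 1: $\mathrm{Enc}_y(u)$**
>
> 1. Plant $u_j$ in the $j$th block of level $r+1$, for $j=1,\dots,d_0$.
> 2. For $i=r,r-1,\dots,0$: set $b_i=1$ if $y$ owns level $i$ and $G_{i+1}>0$, and set $b_i=0$ otherwise. Plant $b_i$ at level $i$. At level $0$, write $b_0$ itself.
> 3. Output $b_0$ and, for each block, all multilinear monomials of degree at most $6m$ in its bits. Pad with zeros to length $d$.

Let $\mathrm{Enc}_0(u)$ denote the same procedure with all $b_i=0$. It does not depend on the label.

**Lemma 2.** *The output fits in $d$ bits, and the following hold for every $\Theta$.*

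*(a) If $(P_+,P_-)$ is separable on $\{0,1\}^{d_0}$, then $(\mathrm{Enc}_+(P_+),\mathrm{Enc}_-(P_-))$ is separable.*

*(b) For all $y$ and $u$, the total variation distance between $\mathrm{Enc}_y(u)$ and $\mathrm{Enc}_0(u)$ is at most $8d^{-a}$.*

One client's data links the levels $(0,1),(2,3),\dots$, and the other's links $(1,2),(3,4),\dots$. Neither client holds two consecutive links, which is why local training cannot run ahead.

**Lemma 3.** *For every data-free protocol with at most $r$ rounds there is a distribution $\mathcal I$ on pairs $(\Theta,\tau)$ with the following property. Fix any two inner datasets, encode their examples independently given $\Theta$, and run the protocol. The law of $(\Theta,\tau)$ is within total variation distance $1/d$ of $\mathcal I$.*

### 3.3 Aggregating Local Models

By Lemma 3, the clients enter their final training stage having exchanged almost no information about the inner problem. We choose an inner problem on which they then fail.

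**Lemma 4.** *There is an absolute constant $C$ such that for every sufficiently large integer $T$, some $d_0\le T^{45}$ has the following property. Let $N\le2^{T/4}$, and let $\Psi_u(S_+,S_-)\in[0,1]$ have weight at most $2^T$ for every test point $u\in\{0,1\}^{d_0}$. Then $\Psi$ has global error at least $1/2-C/T$ on some separable instance on $\{0,1\}^{d_0}$.*

### 3.4 Round Complexity Analysis

**Theorem 1 (Main result).** *There are absolute constants $c>0$ and $d_*$ such that the following holds. Let $d\ge d_*$, let $k$ be an integer with $2\le k\le\ln d/(\ln\ln d)^3$, and put*
$$N=d^k,\qquad \Gamma=d^{\,c/(k\ln k)} .$$
*Every data-free protocol with at most $\Gamma$ rounds and weight at most $2^\Gamma$ has global error at least $1/2-1/\Gamma$ on some separable instance on $\{0,1\}^d$.*

In this range $2^\Gamma\ge Nd+1$. The theorem thus covers every model built by the server, every average of real-valued local scores, and every ensemble that exchanges at most $\Gamma$ bits per prediction. For fixed $k$ the number of rounds is polynomial in $d$. Throughout the range it grows faster than any power of $\log d$.

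The bound also applies to algorithms that access each client's distribution through $d^k$ statistical queries of tolerance $d^{-k}$, with unlimited adaptivity within a client. Releases answer all such queries, except with probability $1/d$, from $d^{4k}$ examples. Theorem 1 then applies with $4k$ in place of $k$.

For comparison, we record a consequence of known results.

**Theorem 2.** *There is an absolute constant $k_0$ such that, with $N=d^{k_0}$ and $d\ge2$, global error $1/d$ is achievable in polynomial time on every separable instance:*

*(a) by a data-free protocol with weight at most $1$ and at most $d^{k_0}$ rounds;*

*(b) in one round, if $N$ unlabeled examples from $(P_++P_-)/2$ are public.*

Hence, for every sufficiently large fixed $k$, the round complexity is $d^{\Theta(1)}$ without public data and $1$ with it. In particular, generators trained from releases cannot supply a substitute for the public dataset in a few rounds.

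### 3.5 Scope

Some restriction on messages is necessary, since a client could otherwise upload its dataset. Ours is that everything communicated during training derives from noisy means, with each example used in one release. FedHKD as published reuses examples, and it uploads parameters and soft predictions without noise. Theorem 1 therefore concerns what a protected hyper-knowledge channel can achieve, and does not describe that implementation. Secure multiparty computation on raw data is also outside the model.

The theorem assumes no margin, and the separators we construct have exponentially growing weights. We have not optimized the constant $c$.

## 4 Conclusion

Unlimited local training, noisy means of arbitrary features, and a final ensemble do not together replace public data. On linearly separable classes they can require polynomially many rounds to do appreciably better than guessing. The proof leaves open whether the exponent must decrease with the sample size, and whether a polynomial lower bound holds at an inverse polynomial margin.

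## A Appendix

We write TV for total variation distance.

### A.1 Proof of Lemma 1

(a) With its randomness fixed, a $b$-bit protocol partitions the pairs $(S_+,S_-)$ into at most $2^b$ rectangles on which the output is constant. Now average over the randomness.

(b) Fix $\tau$, $x$ and the training randomness. As the datasets vary, $F_+(x)$ and $-F_-(x)$ take at most $2^{Nd+1}$ values in total. Replace these values by their ranks, written as strings $\alpha(S_+)$ and $\beta(S_-)$ of $Nd+1$ bits. Then
$$\mathbf 1[\alpha>\beta]=\sum_{j=0}^{Nd}\ \sum_{v\in\{0,1\}^j}\mathbf 1[\alpha\text{ begins with }v1]\;\mathbf 1[\beta\text{ begins with }v0].$$
Take independent uniform signs $\epsilon_v$. Each inner sum is the expected product of $\sum_v\epsilon_v\mathbf 1[\alpha\text{ begins with }v1]$ and $\sum_v\epsilon_v\mathbf 1[\beta\text{ begins with }v0]$. Both factors are bounded by $1$, so each inner sum has weight at most $1$. ∎

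### A.2 Proof of Lemma 2

For large $d$ we have $K\le6k\ln d/\ln k$ and $m\ge\ln d/(400\ln k)$. The number of monomials per block is at most
$$\Big(\frac{ekK}{6m}\Big)^{6m}\le(400ek^2)^{6m}\le k^{78m}\le d^{0.39}.$$
There are at most $2d^a$ blocks, so the output fits in $d$ bits.

(a) Consider an output of $\mathrm{Enc}_y$ with a nonzero flag, and let $i$ be the least index with $G_i>0$. We claim that $y$ owns level $i$. Suppose not. If $i=0$, then $G_0=b_0=0$, a contradiction. If $i\ge1$, then $y$ owns level $i-1$, so $b_{i-1}=1$. Since $G_0=b_0$ and $E$ has no odd root, this gives $G_{i-1}>0$, again a contradiction.

Let $h$ be an affine function separating the inner instance, and consider
$$\sum_{i=0}^{r+1}(-1)^iW^{r+2-i}G_i+h\big(\pi(s_1),\dots,\pi(s_{d_0})\big).$$
This is an affine function of the output bits. If some flag is nonzero and $W$ is large enough, its sign is $(-1)^i=y$ for the least such $i$. If all flags vanish, the blocks at level $r+1$ are typical. Then $\pi(s_j)=u_j$, and the value is $h(u)$, whose sign is $y$. The domain is finite, so one $W$ works for all points.

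(b) Planted densities are at most $2$. By Hoeffding's inequality, a planted block is atypical with probability at most
$$4e^{-2m^2/K}\le4\exp\Big(-\frac{\ln d}{480000\,k\ln k}\Big)\le4d^{-2a}.$$
Generate $\mathrm{Enc}_0(u)$ and $\mathrm{Enc}_y(u)$ with the same randomness. If all blocks of the former are typical, all its flags vanish and the two procedures make identical choices. A union bound over at most $2d^a$ blocks finishes the proof. ∎

### A.3 Proof of Lemma 3

**The ideal process.** For a round $t\le r$, let $j(t,y)$ be the level in $\{t,t+1\}$ owned by $y$, and abbreviate it to $j$. Client $y$ does not own level $j-1$, so $b_{j-1}=0$. Thus, given $\Theta$, the levels $0,\dots,j-1$ of $\mathrm{Enc}_y(u)$ are independent of the remaining levels. Their law depends only on $y$ and their own keys.

In the *ideal process*, releases of client $y$ in round $t$ use examples in which levels $0,\dots,j-1$ have this law and all other blocks are independent and uniform. Let $\mathcal I$ be the resulting law of $(\Theta,\tau)$. It does not depend on the inner datasets.

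In this process, answers from rounds before $t$ depend only on keys at levels at most $t-1<j$. The answers of client $y$ in round $t$ also depend only on keys at levels less than $j$. Consequently:

$(\ast)$ The keys at levels $j,\dots,r+1$ remain independent and uniform given the other keys and everything client $y$ has seen when it chooses a release in round $t$.

**Replacing one block.** Fix $\phi$, $\sigma$ and $u$. List the blocks at levels $j,\dots,r+1$ in increasing order of level. Let $H_q$ be the law of $\mathrm{Enc}_y(u)$ after the first $q$ listed blocks are overwritten by independent uniform bits, with their monomials recomputed.

Let $z$ be block $q+1$ in the list, with key $\theta$ and planted bit $b$. The bit $b$ is determined by $u$, the later blocks and their keys. Hence $H_{q+1}$ does not depend on $\theta$, and
$$\frac{dH_q}{dH_{q+1}}=1+(-1)^b\chi_\theta(z).$$

The density of $\mathcal N(\phi(x),\sigma^2I)$ with respect to $\mathcal N(0,\sigma^2I)$ at the point $\xi$ is
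$$L_\xi(x)=\exp\Big(\frac{\langle\xi,\phi(x)\rangle-\|\phi(x)\|^2/2}{\sigma^2}\Big).$$
It satisfies $\mathbb E_\xi L_\xi(x)^2=e^{\|\phi(x)\|^2/\sigma^2}\le N$. The TV distance between the laws of $\phi(x)+\xi$ under $H_q$ and $H_{q+1}$ equals
$$\tfrac12\,\mathbb E_\xi\Big|\mathbb E_{H_{q+1}}\big[(-1)^b\chi_\theta(z)L_\xi(x)\big]\Big| .$$
The inner expectation is the coefficient at $\chi_\theta$ of the function $z\mapsto\mathbb E_{H_{q+1}}[(-1)^bL_\xi(x)\mid z]$. This function does not depend on $\theta$, and the $k^K$ characters $\chi_\theta$ are orthonormal. By Bessel's inequality and Cauchy–Schwarz, the distance averaged over $\theta$ is at most $\frac12\sqrt{Nk^{-K}}$.

**Replacing all blocks.** Given the keys and inner datasets, the examples of a batch are independent. Adding the contributions of the other examples therefore cannot increase TV distance. Replace examples and blocks one at a time and apply $(\ast)$. Conditionally on the client's view in the ideal process, the expected distance between the real and ideal answers to a release of size $B$ is at most $\frac B2(r+d_0)\sqrt{Nk^{-K}}$.

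Order the releases by round, with client $+1$ first within each round. Batches are fresh, so for fixed keys the law of an answer depends on the past only through the chosen release and its position in the dataset. Coupling the answers successively bounds the distance between the transcripts by the expected sum of the one-step distances, taken under the ideal process. The batch sizes total at most $2N$, and $k^K\ge d^{5k}$. Averaging over the keys gives
$$\mathrm{TV}\le N(r+d_0)\sqrt{Nk^{-K}}\le d^{\,3k/2+1-5k/2}\le1/d.\qquad\blacksquare$$

### A.4 Proof of Lemma 4

Notation in this subsection is local, and all implied constants are absolute. Put
$$p=T^{44},\qquad \rho=T^{-2},\qquad t_*=128T^2/p .$$

#### A.4.1 The instance

The *nodes* are the binary strings of lengths $1,\dots,T$, and the *leaves* are those of length $T$. Give each node $v$ an independent vector $Z_v\sim\mathcal N(0,I_p)$. Independently for each node, let $Z'_v$ be a fresh copy with probability $\rho$, and let $Z'_v=Z_v$ otherwise. Draw $o\sim\mathcal N(0,T^4I_p)$ and $w\sim\mathcal N(0,t_*I_p)$ independently.

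An example of the positive or negative class is obtained by choosing a uniform leaf $l$ and forming, respectively,
$$o+\sum_{v\preceq l}Z_v\qquad\text{or}\qquad o+w+\sum_{v\preceq l}Z'_v,$$
where $v\preceq l$ means that $v$ is a prefix of $l$. Each coordinate is clipped to $[-T^3,T^3]$, rounded to a multiple of $1/p$, and encoded by its index on this grid in binary. This uses $d_0=O(p\log T)\le T^{45}$ bits, and the rounded vector is an affine function of them.

With probability $1-O(1/T)$, all of the following hold:

- $\|w\|\ge8T$;
- no coordinate is clipped;
- each of the $2^{T+1}$ sums $\sum_{v\preceq l}Z_v$ and $\sum_{v\preceq l}Z'_v$ has projection on $w/\|w\|$ of magnitude at most $2T$.

These follow from Gaussian tail bounds. For example, each projection is $\mathcal N(0,T)$ and exceeds $2T$ in magnitude with probability at most $2e^{-2T}$. Rounding moves a point by at most $1$, so on this event the direction $w$ separates the classes. It thus suffices to prove that the expected error on the random instance is at least $1/2-O(1/T)$.

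#### A.4.2 Reduction to a small shift

Except with probability $O(N^22^{-T})+T\rho=O(1/T)$, the $2N$ training leaves and the test leaf are distinct, and no node on the test path is resampled. Condition on this, and fix the leaves and the vectors on the test path.

From now on, $Z$ and $Z'$ denote the vectors on nodes off that path. Call the $T$ siblings of the path nodes *side nodes*. Each training leaf has exactly one side node as a prefix. Let $\bar w$ equal $w$ on every side node and $0$ elsewhere.

If the test label is $+1$, fix $o$. The test point is then fixed, and the two datasets are functions of $Z$ and $Z'+\bar w$.

If the test label is $-1$, use $o+w$ as the origin. The pair $(o+w,w)$ is within TV distance $\mathbb E\|w\|/(2T^2)=O(1/T)$ of $(o,w)$. At this cost we may take the origin independent of $w$ and fix it. The datasets are then the same functions as before, evaluated at $Z-\bar w$ and $Z'$.

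For $w\sim\mathcal N(0,tI_p)$, define
$$A_+(t)=\mathbb E\,\Psi(Z,Z'+\bar w),\qquad A_-(t)=\mathbb E\,\Psi(Z-\bar w,Z').$$
The conditional error is $\frac12\big(1-A_+(t_*)+A_-(t_*)\big)$, and $A_+(0)=A_-(0)$. By symmetry it is enough to prove
$$|A_+(t_*)-A_+(0)|=O(1/T).\tag{1}$$

Consider one term $f(Z)g(Z')$ in the expansion of $\Psi$ from Definition 2. Each factor is bounded by $1$ and depends only on the sums along the paths to its own client's training leaves. Define
$$Jg(Z)=\mathbb E[g(Z')\mid Z],\qquad Q_tg(Z)=\mathbb E_w\,g(Z+\bar w).$$
The term contributes $\langle f,JQ_tg\rangle$, with the inner product taken in Gaussian $L^2$. The function $Q_tg$ is bounded by $1$ and depends on the same path sums as $g$.

We use standard facts about Hermite expansions (Janson, 1997). The degree-$n$ component $f_n$ corresponds isometrically to a symmetric tensor with $n$ slots, each indexed by a node and a coordinate. If $f$ depends only on linear forms in a subspace $V$, this tensor lies in $V^{\otimes n}$. The self-adjoint operator $J$ multiplies an entry involving $s$ distinct nodes by $(1-\rho)^s$.

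#### A.4.3 High degrees

Let $L=2T^3$ and $n_0=3L^3$. We claim that
$$|\langle f_n,Jg_n\rangle|\le3e^{-2T}\|f_n\|\,\|g_n\|\qquad\text{for }n\ge n_0.\tag{2}$$

Let $F$ and $G$ be the tensors of $f_n$ and $g_n$. The indicator $e$ of a path to a leaf satisfies $e(v)=e(v0)+e(v1)$ at every non-leaf node $v$. So $F$ satisfies this identity in each slot.

Define the *size* of an index tuple as the number of distinct non-leaf nodes in it plus the number of slots holding leaves. Let $\mu_s$ be the sum of $F(\alpha)^2$ over tuples $\alpha$ of size $s$.

A tuple $\alpha$ of size $s$ has at least $n-s$ slots holding a non-leaf node that also occurs in another slot. Take such a slot $i$. Split its node into its two children, and keep splitting any resulting non-leaf node that occurs in $\alpha$. There are at most $s$ splits. We obtain a set $U$ of at most $s+1$ nodes, each of which is a leaf or is absent from $\alpha$, such that $F(\alpha)=\sum_{v\in U}F(\alpha^{i\to v})$. Here $\alpha^{i\to v}$ has the node in slot $i$ replaced by $v$. Thus
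$$F(\alpha)^2\le(s+1)\sum_{v\in U}F(\alpha^{i\to v})^2.$$

Each $\alpha^{i\to v}$ has size exactly $s+1$. A given tuple of size $s+1$ arises in at most $(s+1)^2$ ways, because slot $i$ must hold a leaf or an unrepeated node, and the old node must be one of the tuple's non-leaf nodes. Summing over $\alpha$ and $i$ gives
$$(n-s)\,\mu_s\le(s+1)^3\mu_{s+1}.$$
For $s<L$ and $n\ge3L^3$, this yields $\mu_s\le\mu_{s+1}/2$, and hence $\mu_s\le2^{s-L}\|F\|^2$. Since $\rho\le1/4$,
$$\sum_s(1-\rho)^s\mu_s\le(1-\rho)^L\Big(1+\sum_{j\ge1}(2/3)^j\Big)\|F\|^2\le3e^{-2T}\|F\|^2.$$

The same bound holds for $G$. The clients have disjoint sets of leaves, so $F(\alpha)G(\alpha)=0$ whenever $\alpha$ contains a leaf. On every other tuple, $J$ multiplies by $(1-\rho)^{\text{size}}$. Cauchy–Schwarz now gives (2). The argument applies equally with $Q_tg$ in place of $g$.

#### A.4.4 Low degrees

Let $h=J\sum_{n<n_0}f_n$, so that $\|h\|\le1$. By (2),
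$$|\langle f,JQ_tg\rangle-\langle h,Q_tg\rangle|\le3e^{-2T}.$$

Let $\partial_i$ differentiate along the vector that adds $1$ to coordinate $i$ of every side node, and put $\Delta=\sum_{i=1}^p\partial_i^2$. These $p$ vectors are orthogonal and have norm $\sqrt T$. In any orthonormal basis, the squared norms of the second derivatives of $g_n$ sum to $n(n-1)\|g_n\|^2$. Hence
$$\|\Delta g_n\|\le T\sqrt{p\,n(n-1)}\,\|g_n\| .$$
Define
$$\kappa_j=\frac1{2^jj!}\sum_{n<n_0}\langle h_n,\Delta^jg_{n+2j}\rangle .$$
The trinomial bound $(n+2j)!/(n!\,j!\,j!)\le3^{n+2j}$ and Cauchy–Schwarz give
$$|\kappa_j|\le3^{n_0/2}\big(\tfrac32T\sqrt p\big)^j\|g\|.\tag{3}$$

Put $t_0=1/(3T\sqrt p)$. We claim that $\langle h,Q_tg\rangle=\sum_j\kappa_jt^j$ for $0\le t\le t_0$. For polynomial $g$ this is the identity $Q_t=e^{t\Delta/2}$. It extends to all $g\in L^2$ because both sides are continuous in $g$. For the right side this follows from (3). For the left side, let $R$ be the density of $Z+\bar w$ with respect to the law of $Z$. We have $R\in L^4$ because $tT<1/3$, and Hölder's inequality gives $|\langle h,Q_tg\rangle|\le\|h\|_3\|R\|_4^{2/3}\|g\|_2$.

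By (3), $|\kappa_j|t^j\le2^{n_0-j}$ on $[0,t_0]$. Truncating the series at degree $n_1=n_0+2T=O(T^9)$ changes it by at most $2^{-2T}$.

#### A.4.5 Completing the proof

Sum over the terms of $\Psi$, whose coefficients total at most $2^T$ in absolute value. On $[0,t_0]$, the function $A_+$ is within
$$2^T\big(3e^{-2T}+2^{-2T}\big)\le1/T$$
of a polynomial $q$ of degree at most $n_1$. Since $A_+\in[0,1]$, we have $|q|\le2$ there.

Markov's inequality for polynomials states that a polynomial of degree $n_1$ bounded by $M$ on an interval of length $t_0$ has derivative at most $2Mn_1^2/t_0$ in absolute value on it. As $t_*\le t_0$ for large $T$,
$$|A_+(t_*)-A_+(0)|\le\frac2T+\frac{4n_1^2t_*}{t_0}=\frac2T+O\Big(\frac{T^{21}}{\sqrt p}\Big)=O(1/T).$$
This proves (1) and the lemma. ∎

### A.5 Theorems

**Proof of Theorem 1.** Put $T=\lfloor d^{a/45}\rfloor$ and $\Gamma=d^{a/90}$. The range of $k$ gives $\ln d/(k\ln k)\ge(\ln\ln d)^2$. So $T$ and $\Gamma$ grow faster than any power of $\ln d$, uniformly in $k$. For large $d$ we therefore have $N\le2^{T/4}$, $Nd+1\le2^\Gamma$ and $\Gamma\le\min(T,r)$. Take $d_0\le T^{45}\le d^a$ from Lemma 4.

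Fix a protocol as in the theorem, and run it on the encodings $S_+,S_-$ of inner datasets $U_+,U_-$. Given $\Theta,U_+,U_-$, the two encoded datasets are independent. The likelihood of a transcript is a product of positive Gaussian densities, each involving only one of these datasets. They therefore remain independent given $\tau$. Moreover, the conditional law of $S_y$ is a distribution $\nu_y(\cdot\mid\Theta,\tau,U_y)$ that is defined for every transcript and does not involve $U_{-y}$.

Define a predictor $\widetilde\Psi_u(U_+,U_-)$ for the inner problem as the expected result of the following experiment:

1. Draw $(\Theta,\tau)\sim\mathcal I$ and then $x\sim\mathrm{Enc}_0(u)$.
2. Independently for each $y$, draw $S_y\sim\nu_y(\cdot\mid\Theta,\tau,U_y)$.
3. Return $\Psi_{\tau,x}(S_+,S_-)$.

Step 2 replaces each factor in Definition 2 by a bounded function of a single inner dataset. Step 1 averages over a distribution that does not depend on the datasets. Thus $\widetilde\Psi_u$ has weight at most $2^\Gamma\le2^T$. By Lemma 4, it has global error at least $1/2-C/T$ on some separable inner instance.

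Now run the original protocol on the encoding of this instance with random keys. This differs from the experiment only in the law of $(\Theta,\tau)$ and in the encoding of the test point. By Lemmas 3 and 2(b), its global error averaged over $\Theta$ is at least
$$\frac12-\frac CT-\frac1d-8d^{-a}\ \ge\ \frac12-\frac1\Gamma$$
for large $d$. Some choice of keys attains this bound, and the corresponding instance is separable by Lemma 2(a). ∎

**Proof of Theorem 2.** We use the following result of Blum et al. (1998); see also Dunagan & Vempala (2008). Under every distribution, halfspaces on $\{0,1\}^d$ can be learned to error $\varepsilon$ in time $\mathrm{poly}(d/\varepsilon)$, given adaptive estimates of $\mathbb E\,\psi(x,y)$ to tolerance $1/\mathrm{poly}(d/\varepsilon)$ for functions $|\psi|\le1$. A release with $\sigma=1$ and polynomial batch size estimates a bounded mean to such a tolerance with exponentially small failure probability.

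For (a), answer one query per round using
$$\mathbb E\,\psi=\tfrac12\mathbb E_{P_+}\psi(x,+1)+\tfrac12\mathbb E_{P_-}\psi(x,-1).$$

For (b), use the identity behind learning from positive and unlabeled data (Denis, 1998):
$$\mathbb E\,\psi=\mathbb E_{(P_++P_-)/2}\,\psi(x,-1)+\tfrac12\mathbb E_{P_+}\big[\psi(x,+1)-\psi(x,-1)\big].$$
Client $+1$ estimates the first term from fresh public examples and the second by a release. It runs the entire learner locally and uploads the result. ∎
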